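# On the Parallelizability of Committee Rules with a Margin: Equal Shares versus Phragmén

Claude

*Autonomous unpublished manuscript*

## Abstract

The Method of Equal Shares (MES) and seq-Phragmén are both P-hard to compute. We show that the hardness of MES depends on close outcomes, while that of seq-Phragmén does not. A candidate has *margin* $\varepsilon$ if its status as a winner or loser cannot be changed by copying the electorate and deleting up to an $\varepsilon$ fraction of each candidate's approvals. We give a deterministic parallel algorithm that makes such a change and computes the exact outcome of (the first phase of) MES on the result. Its running time is polynomial in $1/\varepsilon$ and the logarithm of the election size. Thus all candidates with inverse polylogarithmic margin can be decided in NC. The same holds for seq-CC, and for seq-PAV and seq-Phragmén when ballots have polylogarithmic length. In contrast, with unrestricted ballots, seq-Phragmén remains P-hard at some inverse polylogarithmic margin.

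## 1 Introduction and Related Work

Approval-based committee (ABC) rules select a set of candidates from approval ballots. Most of the polynomial-time rules elect one candidate at a time, which is a bottleneck in large elections. Lackner and Skowron (2023, Q20) asked which of them are inherently sequential. Fitzsimmons, Hassan, and Hemaspaandra (2025) proved that seven of them are P-hard, including MES and seq-Phragmén, even when tie-breaking is never invoked.

Their reductions avoid ties by separating the candidates with a few padding votes, so the outcome still depends on a vanishing fraction of each candidate's support. This leaves open whether the rules need a long sequential computation to identify clear winners, or only to settle close contests. We show that the answer depends on the rule.

Our main contributions are the following. An election has $n$ voters, $m$ candidates, and committee size $k$. An *$\varepsilon$-neighbor* is obtained by copying the electorate and deleting at most an $\varepsilon$ fraction of each candidate's approvals. A candidate has *margin* $\varepsilon$ if it wins in all $\varepsilon$-neighbors or in none.

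**Parallelizability with a margin.** Let $L$ be the length of the longest ballot. Let $b=1$ for MES and $b=L$ for seq-Phragmén. For a sequential Thiele rule, let $b$ be the number of distinct nonzero values among the first $L$ increments of its weight function. So $b=1$ for seq-CC and $b=L$ for seq-PAV.

**Theorem 1.** *Consider the first phase of MES, a concave sequential Thiele rule whose nonzero increments are at least inverse polynomial, or seq-Phragmén. Given an election and $\varepsilon\in(0,1)$, one can deterministically compute an $\varepsilon$-neighbor and its exact winning committee in time $(b\log(nmk)/\varepsilon)^{O(1)}$ on $(nmk/\varepsilon)^{O(1)}$ processors.*

*For MES this also holds for participatory budgeting with cost utilities, budget $k$, and costs in $[1,k]$. Moreover, MES needs no copies of voters once $n/k$ exceeds a fixed polynomial in $\log(nmk)$ and $1/\varepsilon$.*

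Theorem 1 assumes no margin. The committee it returns is correct for every candidate that has one, which gives the following.

**Corollary 2.** *Under the promise that a candidate has inverse polylogarithmic margin, deciding whether it wins is in NC for the first phase of MES and for seq-CC. The same holds for seq-PAV and seq-Phragmén with ballots of polylogarithmic length.*

**Hardness with a margin.** For seq-Phragmén, the restriction on ballots cannot be removed unless $\mathrm{NC}=\mathrm P$.

**Theorem 3.** *There is a constant $a$ such that deciding whether a candidate wins under seq-Phragmén is P-hard under NC reductions, even if the candidate is promised to have margin $1/\log^a(nm)$.*

The effect of changing approvals on these rules was studied by Faliszewski, Gawron, and Kusek (2022) and by Boehmer et al. (2023), who ask how robust a given outcome is. We use robustness as a promise, in the spirit of Bilu and Linial (2012).

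Parallel versions of greedy algorithms are known for set cover (Berger, Rompel, and Shor, 1994; Blelloch, Peng, and Tangwongsan, 2011) and submodular maximization (e.g., Chekuri and Quanrud, 2018). Our Lemma 7 adapts their sampling approach and the derandomization of Luby (1986). Those algorithms preserve the approximation guarantee of the greedy algorithm. Theorem 1 needs more, since all choices must be exactly greedy for one fixed nearby input. Blelloch, Fineman, and Shun (2012) obtain exact greedy outcomes for maximal independent set when the vertex order is random.

The proof of Theorem 3 shows that seq-Phragmén can run a counter automaton and recover from disturbances. As a tool it uses fault-tolerant circuits, which we build in the appendix from techniques credited there.

## 2 Preliminaries

### 2.1 Approval-Based Committee Rules

We write $N(c)$ for the set of supporters of candidate $c$. It is convenient to describe all of our rules in the same way. A clock $t$ increases from $0$, and each voter makes a *bid* for each unelected candidate she approves. A candidate is elected as soon as its bids total 1, with ties broken lexicographically. Its supporters are then *charged*.

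**Definition 4 (Rules).**

- **MES** (Peters and Skowron, 2020; Peters, Pierczyński, and Skowron, 2021). A voter has a budget $x$, initially $k/n$, and bids $\min(t,x/\mathrm{cost}(c))$. Charging her subtracts $\mathrm{cost}(c)$ times her bid from $x$. Costs are rationals in $[1,k]$, and they all equal 1 in a committee election.
- **seq-$w$-Thiele.** The increments $d_j=w(j)-w(j-1)$ are given rationals with $1=d_1\ge d_2\ge\dots\ge d_L\ge0$. The smallest nonzero one, $d_*$, is at least $m^{-O(1)}$. A voter who has been charged $u$ times bids $t\,d_{u+1}$. For seq-CC, $d_j=0$ when $j>1$. For seq-PAV, $d_j=1/j$.
- **seq-Phragmén.** A voter bids her *balance*, which is the time since she was last charged (or since time 0).

MES ends when no total can reach 1; throughout, MES means this first phase. The other rules end after $k$ elections, and fill the remaining seats lexicographically if no total can reach 1. Charging never increases a bid, so these descriptions agree with the usual round-by-round definitions.

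**Definition 5 (Margin).** An *$\varepsilon$-neighbor* of an election is obtained by replacing every voter with $M$ identical voters, for some $M\ge1$, and then deleting at most an $\varepsilon$ fraction of the approvals of each candidate. Voters with empty ballots remain in the election. A candidate has *margin* $\varepsilon$ if it wins in all $\varepsilon$-neighbors or in none.

Copying alone does not change the outcome. It allows a fraction of a vote to be changed.

**Example 6.** Suppose 500 voters approve only $c_1$, 300 only $c_2$, and 299 only $c_3$. For $k=2$, seq-CC elects $c_1$ and $c_2$. Candidate $c_1$ has margin $1/3$, while $c_2$ does not have margin $1/100$.

### 2.2 Computational Complexity

An NC algorithm runs in polylogarithmic time on polynomially many processors. We use the standard facts that sorting and rational arithmetic, including iterated sums, are in NC, and that pairwise independent variables can be generated from a polynomial number of seeds. Our hardness result reduces from the P-complete circuit value problem (Ladner, 1975). Logarithms are base 2.

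## 3 Parallelizability with a Margin

We first describe the algorithm informally. It advances the clock in small geometric steps and elects a batch of candidates in each step. Deleting a few approvals makes the members of a batch independent of each other.

The difficulty is that some candidates must be postponed, and every postponement must be explained by one fixed set of deletions. We therefore elect a candidate only when its total bid sets a new record. Thinning its support evenly then leaves its current total just above 1 and all its earlier totals below 1. If a candidate sets a record and is postponed, a noticeable share of its supporters is charged for other candidates. This cannot happen often, so records stay close to 1 and little thinning is needed.

### 3.1 Selecting a Batch

Suppose each of at most $m$ candidates has a probability distribution $\mu_c$ on the voters. Each voter $i$ has a *load* $\lambda(i)\ge0$, and appending $c$ to a list increases it by a given *size* $s(i,c)\in[0,1]$.

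**Lemma 7.** *For $\alpha\in(0,1)$, one can compute, in time $(\log(2m n)/\alpha)^{O(1)}$ on polynomially many processors, a list of distinct candidates such that:*

1. *when $c$ is appended, the voters with load at least 1 have $\mu_c$-measure at most $\alpha$;*
2. *at the end, each unlisted $c$ has $U(c):=\sum_i\mu_c(i)\min(1,\lambda(i))\ge\alpha/4$.*

*Proof.* Call $c$ *alive* if it is unlisted and $U(c)<\alpha/4$. Call $i$ *open* if $\lambda(i)<1/2$. Let
$$z(i)=\sum_{c\text{ alive}}s(i,c),\qquad F_c(p)=\sum_{i\text{ open}}\mu_c(i)\min(1,pz(i)).$$

We repeat the following round until no candidate is alive. Take the largest $p\in\{1,\frac12,\frac14,\dots\}$ with $F_c(p)\le\alpha/16$ for all alive $c$. Mark the alive candidates pairwise independently with probability $p$. *Accept* a marked $c$ if the open voters who receive total size at least $1/2$ from the other marked candidates have $\mu_c$-measure at most $\alpha/2$. Append all accepted candidates.

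For an alive $c$, the voters who are not open have measure less than $\alpha/2$, so (1) holds. Property (2) holds at termination. It remains to bound the number of rounds.

The functions $F_c$ only decrease, so $p$ never decreases, and $p\ge\alpha/(32m)$. Given that $c$ is marked, the measure in its acceptance test has expectation at most $2F_c(p)\le\alpha/8$. So $c$ is then accepted with probability at least $3/4$. If $p=1$, all alive candidates are accepted and we are done.

Otherwise call an alive $c$ *critical* if $F_c(2p)>\alpha/16$, which implies $F_c(p)>\alpha/32$. Let $Y$ be the load added to an open voter $i$. Put $y=pz(i)$ and $v=\max(1,y)$. Then $\mathbb EY\ge3y/4$ and $\mathbb EY^2\le y+y^2\le2yv$, so
$$\mathbb E\min(1,Y)\ge\mathbb E\Big[\frac Yv-\frac{Y^2}{4v^2}\Big]\ge\frac y{4v}=\frac{\min(1,y)}4 .$$
The value $\min(1,\lambda(i))$ grows by at least $\min(1,Y)/2$. Hence, for a critical $c$, the increase $\Delta U(c)$ has expectation at least $\alpha/256$.

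Let $\Psi=\sum_{c\text{ critical}}(\alpha/2-U(c))$. Each term lies in $(\alpha/4,\alpha/2]$ and drops by at least $\min(\Delta U(c),\alpha/4)\ge\alpha\,\Delta U(c)/4$. No new terms appear while $p$ is unchanged. So some seed multiplies $\Psi$ by at most $1-\alpha/512$, and we find it by trying all seeds in parallel. After $O(\log(2m)/\alpha)$ rounds no candidate is critical, and $p$ increases. ∎

### 3.2 The Algorithm

We may assume that $1/\varepsilon$ is an integer and at least 10. Let $M_0$ be $k/n$ for MES, $4/(\varepsilon d_*)$ for Thiele rules, and $9b$ for seq-Phragmén. Define
$$\Lambda=\lceil\log(2n(M_0+1))\rceil,\quad K=8b,\quad Q=9b\lceil\log(2km)\rceil,\quad \alpha=\frac{\varepsilon}{100K\Lambda},$$
$$P=\frac{32KQ\Lambda}{\alpha}+\lceil\log m\rceil,\quad \delta=\frac{\varepsilon}{8K(P+1)},\quad\gamma=4\alpha K\delta,\quad\zeta=\frac\gamma{20},\quad\eta=\frac{\zeta^2}{80(\Lambda/\delta+2)}.$$
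These nine parameters and their inverses are all $(b\log(nmk)/\varepsilon)^{O(1)}$.

Make $M=\lceil M_0/\eta\rceil$ copies of the electorate. From now on $N(c)$ denotes the supporters of $c$ before deletions, and $N'(c)$ those after. Let $t_j=(1+\delta)^j/(2nM)$, and let $R$ be the first index with $t_R\ge\eta$. Then $R\le\Lambda/\delta$ and $t_R\le2\eta$.

Step $j\in\{1,\dots,R\}$ covers the times $(t_{j-1},t_j]$. For now we do not stop after $k$ elections. For $c$ unelected at the start of step $j$ and $i\in N(c)$, let $\beta_j(i,c)$ be the bid $i$ would make at time $t_j$ if she were not charged in this step. Let $\beta_0$ be the bid at time $t_0$. We define *weights* and sizes from the voter's state at the start of the step.

| Rule | Weight $a_j(i,c)$ | Size $s_j(i,c)$ |
|---|---|---|
| MES | $\beta_j(i,c)$ | $\min(1,3t_j\,\mathrm{cost}(c)/x)$, or $0$ if $x=0$ |
| Thiele | $\beta_j(i,c)$ | $1/\sigma$, or $0$ if $d_{u+1}=0$ |
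| seq-Phragmén | $t_j$ | $1$ |

Here $\sigma$ is the number of indices $r\in(u,L]$ with $d_r=d_{u+1}$. Sizes are 0 for $i\notin N(c)$. Let $S_j(c)$ and $A_j(c)$ be the sums of $\beta_j(i,c)$ and $a_j(i,c)$ over $N(c)$. Note that $S_0(c)\le1/2$. The *record* of $c$ is
$$H_0(c)=1+2\alpha K,\qquad H_j(c)=\max\big(S_j(c),\,H_{j-1}(c)+\gamma\big).$$

Fix a prime $q\ge\max(nM,2/\zeta)$ of polynomial size. A seed gives the voters pairwise independent uniform labels in $\{0,\dots,q-1\}$. To *thin* a set $Y\subseteq N(c)$ at rate $\theta$, a multiple of $1/q$, we keep the voters whose label is below $\theta q$. In step $j$, the seed is *good* for $c$ if both of the following hold:

- the number of voters kept is within $\zeta|N(c)|$ of $\theta|Y|$;
- for each $h\le j$, their bids $\beta_h$ sum to within $\zeta$ of $\theta\sum_{i\in Y}\beta_h(i,c)$.

**Algorithm 1 (step $j$).**

1. Call an unelected $c$ *due* if $S_j(c)\ge H_{j-1}(c)+\gamma$. For a due $c$ and $i\in N(c)$, let
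$$\mu_c(i)=\frac1{2|N(c)|}+\frac{a_j(i,c)}{2A_j(c)}.$$
2. Set all loads to 0 and group the due candidates by $\lfloor\log\mathrm{cost}(c)\rfloor$. Apply Lemma 7 to the groups in decreasing order of cost, carrying the loads over. The combined list is the batch $B_j$.
3. For $c\in B_j$, let $Y_c$ be its supporters whose load was below 1 when $c$ was appended. Let $T_h(c)=\sum_{i\in Y_c}\beta_h(i,c)$. Let $\theta_c$ be the least multiple of $1/q$ with $\theta_cT_j(c)\ge1+\zeta$.
4. Choose a common seed as described below. For $c\in B_j$, obtain $N'(c)$ by thinning $Y_c$ at rate $\theta_c$. Use the common seed if it is good for $c$, and the first good seed otherwise.
5. For $c\in B_j$, compute from the states at the start of the step the first time $\tau_c$ at which the bids of $N'(c)$ total 1. Elect $c$ at time $\tau_c$ and charge $N'(c)$.

To choose the seed, let $\varphi_j(i)=\min\big(1,\sum_{c\in B_j:\,i\in N'(c)}s_j(i,c)\big)$. A due candidate $c\notin B_j$ *advances* if $\sum_i\mu_c(i)\varphi_j(i)\ge\alpha/8$, and it *stalls* otherwise. We choose the common seed that minimizes
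$$\Phi=\sum_c2^{(\text{stalls of }c\text{ so far})-(\text{advances of }c\text{ so far})}.$$

### 3.3 Correctness

We prove the next three claims together by induction on $j$. In the first two, $c$ is unelected at the start of step $j$.

**Claim 8.**

1. *We have $\beta_j\le a_j\le t_j$. For $h<j$, we have $a_j/t_j\le a_h/t_h$ and $\beta_j-\beta_h\le\delta(j-h)a_j$.*
2. *We have $A_j(c)\le K$.*
3. *Every voter $i$ has $\sum_{h<j}\varphi_h(i)\le Q$.*

*Proof.* (1) For MES and Thiele rules, a bid divided by the time is at most 1 and never increases. For seq-Phragmén, $\beta_j-\beta_h\le t_j-t_h$. In both cases use $1-t_h/t_j\le\delta(j-h)$.

(2) By Claim 9, $S_h(c)\le2$ for $h<j$. For MES and Thiele rules, $A_j(c)\le(1+\delta)S_{j-1}(c)\le4$. For seq-Phragmén, the balances of $N(c)$ total at most 2 throughout $[0,t]$, where $t=t_{j-1}$. Each of these voters has been charged at most $b-1$ times, so the integral of her balance is at least $t^2/(2b)$. Hence $|N(c)|t\le4b$, and so $A_j(c)\le8b$.

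(3) For seq-Phragmén the sum is at most $b$. For Thiele rules, a voter is charged $r\le\sigma$ times in a step, and $r/\sigma\le\frac1\sigma+\dots+\frac1{\sigma-r+1}$. So each of the $b$ increment values contributes at most $1+\ln m$.

For MES, charges in step $h$ occur after time $t_h/2$, so the step multiplies the budget by at most $1-\varphi_h(i)/6$. The budget starts at $2kt_0$, and once it is at most $t_0$ the next charge empties it. So the sum is at most $6\ln(2k)+2$. ∎

**Claim 9.** *We have $S_j(c)\le H_j(c)\le1+\varepsilon/4$.*

*Proof.* We bound the sum of $\sum_i\mu_c(i)\varphi_h(i)$ over the steps $h<j$ in which $c$ was due. The uniform half of $\mu_c$ contributes at most $Q/2$.

For the other half, split the steps into at most $\Lambda$ blocks of $1/\delta$ consecutive steps. In a block that begins with step $g$, we have $a_h\le3a_g$. Also $A_h(c)\ge1$ when $c$ is due. So the block contributes at most $\frac32A_g(c)Q\le\frac32KQ$.

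The sum is thus at most $2KQ\Lambda$, and $c$ has advanced at most $16KQ\Lambda/\alpha$ times. By Claim 10, $\Phi\le m$, so its stalls exceed its advances by at most $\log m$. Hence $c$ is due in at most $P+1$ of the first $j$ steps.

By Claim 8, the record grows by at most $\delta K$ in such a step. It grows by $\gamma$ in every other step. Therefore
$$H_j(c)\le1+2\alpha K+\gamma R+\delta K(P+1)\le1+\frac\varepsilon{50}+\frac\varepsilon{25}+\frac\varepsilon8<1+\frac\varepsilon4.\qquad∎$$

**Claim 10.** *Step $j$ is well defined and does not increase $\Phi$. Each $c\in B_j$ loses at most an $\varepsilon$ fraction of its approvals, and*
$$\sum_{i\in N'(c)}\beta_h(i,c)<1\le\sum_{i\in N'(c)}\beta_j(i,c)\qquad\text{for all }h<j.$$
*In particular, $\tau_c\in(t_{j-1},t_j]$.*

*Proof.* By Lemma 7, $N(c)\setminus Y_c$ has at most $2\alpha|N(c)|$ members and total weight at most $2\alpha K$. Since $c$ is due, $T_j(c)\ge1+\gamma$ and $S_j(c)-S_h(c)\ge\gamma(j-h)$. Claim 8(1) then gives
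$$T_j(c)-T_h(c)\ge(\gamma-2\alpha K\delta)(j-h)\ge\gamma/2 .$$
By Claim 9, $1-\varepsilon/4\le\theta_c\le1$ and $\theta_cT_j(c)\le1+2\zeta$.

Bids are at most $2\eta$ and $S_j(c)\ge1$, so $1/|N(c)|\le2\eta$. Goodness of a seed thus concerns at most $R+2$ sums, each with terms at most $2\eta$ and total at most 2. Each sum has variance at most $4\eta$. By Chebyshev's inequality, at most $1/20$ of the seeds are not good for $c$.

With a good seed, the kept bids total at least 1 for step $j$, and at most $1+3\zeta-\gamma/4<1$ for $h<j$. The fraction of approvals lost is at most $2\alpha+\varepsilon/4+\zeta\le\varepsilon$.

Finally, let the common seed be random. Each member of $Y_c$ is kept with probability at least $\theta_c-1/20\ge5/6$. For a due $c'\notin B_j$, let $X=\sum_i\mu_{c'}(i)\varphi_j(i)$, and let $X_0$ be the value of $X$ without thinning. Passing from $N(c)$ to $Y_c$ affects only loads that have already reached 1, so $X_0\ge\alpha/4$ by Lemma 7. We have $X\le X_0$, and $\mathbb EX\ge\frac56X_0$ by the concavity of $\min(1,\cdot)$. So $c'$ stalls with probability at most $1/3$. Its term in $\Phi$ is multiplied in expectation by at most $\frac13\cdot2+\frac23\cdot\frac12=1$. ∎

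*Proof of Theorem 1.* Run steps $1,\dots,R$. We must still define $N'(c)$ for each candidate $c$ left unelected. If $S_h(c)<1$ for all $h\le R$, keep all its supporters. Otherwise thin $N(c)$ at the largest rate $\theta\le1-\varepsilon/3$, using a good seed, which exists as above. This deletes at most an $\varepsilon/2$ fraction of its approvals. For every $h\le R$, the kept bids total at most $(1-\varepsilon/3)(1+\varepsilon/4)+\zeta<1$.

We also ensure that the total of such a candidate does not reach 1 after time $t_R$.

- For MES, budgets are at most $k/(nM)\le t_R$, so bids no longer grow.
- For seq-Phragmén, $|N(c)|\le K/\eta<M$ by Claim 8(2), so $N(c)$ is empty.
- For Thiele rules, at most $2/(\eta d_*)\le\varepsilon M/2$ supporters have $\beta_R>0$. We delete their approvals of $c$ as well.

A nonempty $N(c)$ has at least $M$ members, so the result is an $\varepsilon$-neighbor. We show by induction on $j$ that the rule, run on this neighbor, elects exactly $B_j$ during $(t_{j-1},t_j]$, at the times $\tau_c$.

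The bids in this interval are bounded by $\beta_j$, so no candidate outside $B_j$ is elected. It suffices to show that electing other members of $B_j$ does not change the bid of a voter $i\in N'(c)$ for $c\in B_j$ at any time up to $t_j$. Let $c_1,\dots,c_r$ be the members of $B_j$ that keep $i$, in list order. The sizes of $c_1,\dots,c_{r-1}$ sum to less than 1.

- For seq-Phragmén, this means $r=1$.
- For Thiele rules, either her bids are 0 or $r\le\sigma$. In both cases $r-1$ charges leave her increment unchanged.
- For MES with $r\ge2$ and $x>0$, we have $\sum_{l<r}t_j\,\mathrm{cost}(c_l)<x/3$ and $\mathrm{cost}(c_r)<2\,\mathrm{cost}(c_1)$. She can therefore pay for all $r$ candidates in full, and she bids $t$ for each.

This completes the induction. For MES we output all batches. For the other rules we order the elected candidates by $\tau_c$, breaking ties lexicographically. We take the first $k$ and fill any remaining seats lexicographically.

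There are at most $\Lambda/\delta$ steps, each using Lemma 7 at most $1+\log k$ times. A step multiplies a common denominator of the budgets or charging times by at most $(nM)!$, so all numbers have polynomial length. The stated bounds follow. For MES, $M=1$ whenever $n/k\ge1/\eta$. ∎

**Observation 11.** *Unless $\mathrm{NC}=\mathrm P$, the running time in Theorem 1 cannot be made polylogarithmic in $1/\varepsilon$.*

*Proof.* Fitzsimmons et al. (2025) show that seq-CC is P-hard on elections in which tie-breaking is never invoked. For $\varepsilon=1/(3nm)$, a neighbor changes at most $M/3$ ballots, while the winner of each round leads by at least $M$. So every candidate has margin $\varepsilon$. ∎

## 4 seq-Phragmén Is Inherently Sequential with a Margin

Under seq-Phragmén, a voter whose approvals are deleted can accumulate a large balance and spend it at an unintended moment. So we must expect a small fraction of the rounds to be arbitrary, and we have no control over where these rounds occur. We first make the circuit value problem tolerate such errors.

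**Lemma 12.** *There are a constant $a_0$ and an NC reduction with the following property. It maps an instance of the circuit value problem to a circuit with $T$ gates, constant inputs, and fan-in and fan-out at most 2, together with a set $O$ of at least $T/\log^{a_0}T$ gates. Every assignment of values to the gates that violates at most $T/\log^{a_0}T$ of them gives at least 90% of $O$ the value of the original instance.*

The proof is in the appendix. By padding, we assume that $T$ is a sufficiently large power of two. The gates are numbered in topological order.

### 4.1 Counter Automata

**Definition 13.** A *counter automaton* has states, and counters with given initial values. Each state $q$ has a counter $\mathrm{cnt}(q)$ and successors $\mathrm{yes}(q)$ and $\mathrm{no}(q)$. A *step* tests $\mathrm{cnt}(q)$. If it is positive, the step decrements it and moves to $\mathrm{yes}(q)$. Otherwise it moves to $\mathrm{no}(q)$. A *fault* moves to any state and may decrement one counter. An *execution* is a sequence of steps and faults, beginning in any state.

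**Lemma 14.** *From the circuit of Lemma 12 one can construct in NC an automaton with initial values at most $T$ and a counter called* answer, *such that the following holds for a constant $C$. In every execution with at most $T/\log^{a_0+2}T$ faults,* answer *reaches zero within $CT\log T$ steps if the instance has value 1, and never reaches zero otherwise.*

*Proof.* Each wire has a counter with initial value 1. Each dyadic interval $I$ of gates has a counter with initial value $|I|$. The counter *answer* starts at $\lceil|O|/2\rceil$.

A *trip* begins in a start state, at the interval of all gates. At an interval, it tests the counter of the left half and moves there on success. Failing that, it tries the right half, and failing again, it returns to the start. On reaching a single gate, it *executes* the gate. It tests the incoming wires, reading a zero counter as the value 1, and evaluates the gate. If the result is 1, it tests the outgoing wires, and it also tests *answer* if the gate is in $O$. It then returns to the start. Every state leads to the start within $O(\log T)$ steps.

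Consider an execution with $f$ faults and at least $CT\log T$ steps; shorter executions can be extended without faults. It splits into complete fault-free trips, the faults, and at most $2f+2$ fragments of trips. Call decrements outside complete trips *stray*. There are $f'=O((f+1)\log T)$ of them. For large $C$ there are at least $T$ complete trips.

Complete trips execute gates in strictly increasing order. Indeed, a trip turns right only after the left counter is empty, and the counter of a single gate starts at 1.

Of the first $T$ complete trips, at most $|I|$ reach an interval $I$. If one of them fails there, the two halves have been decremented $|I|$ times. So the number that fail at $I$ is at most the number of stray decrements of its halves. Hence complete trips execute all but $f'$ gates.

Give each such gate the value computed for it, and give the other gates the value 0. A gate is satisfied if complete trips execute it and its predecessors, and its incoming wires have no stray decrements. So at most $4f'=O(T/\log^{a_0+1}T)$ gates are violated, and Lemma 12 applies. If the value is 1, then *answer* is tested at least $0.9|O|$ times. Otherwise it is decremented at most $0.1|O|+f'<|O|/2$ times. ∎

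### 4.2 The Reduction

Let $k=10CT\log T$, with $C$ an integer. Let $\kappa=\Theta(1/\log^{a_0+4}T)$ be a power of $1/2$, and let $\varepsilon=\kappa^6$. For large $T$ we have $k\ge1/\varepsilon$.

**Candidates.** A *party* is a set of candidates with the same supporters. Each party has a *color* in $\mathbb Z_4$.

- Color 0 has a party for each state.
- Color 1 has a party for each counter, and a party *zero*.
- Color 2 has parties $(q,\mathrm{yes})$ and $(q,\mathrm{no})$ for each state $q$.
- Color 3 has a single party.

The size of a counter's party is its initial value. All other parties have size $k$, so they are available in each of the first $k$ rounds. We represent the states, the counters, and the words *zero*, *yes*, and *no* by distinct nonzero *labels* in $\mathbb F_2^r$, where $r=O(\log T)$.

**Voters.** We measure groups of voters by *mass*, where mass 1 means $2^rk^2\kappa^{-3}$ voters. We rescale time so that mass 1 earns one unit of balance per unit of time. There are five kinds of groups.

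1. The *main group* has mass 1 and approves all these candidates.
2. For each pair of distinct colors $\{x,y\}$, a *pair group* of mass $(100+p_{xy})\kappa$ approves all candidates of these two colors. Here $p_{01}=p_{23}=p_{02}=2$, $p_{13}=3$, and $p_{12}=p_{03}=0$.
3. There are six *channels* of mass $\kappa^2$ each, described below.
4. For each color, a *guard group* of mass $\kappa^3$ approves all candidates of that color.
5. The *answer group* has mass $\kappa^3$ and approves only the party of *answer*.

A channel has a source color $x$ and a target color $y\in\{x+1,x+2\}$. Each party of color $x$ *writes* a label, and each party of color $y$ *reads* a label. The voters of the channel are divided equally among the vectors $v\in\mathbb F_2^r$. A voter with vector $v$ approves all candidates of color $x-1$, those of color $x$ whose label $\ell$ has $\langle v,\ell\rangle=0$, and those of color $y$ whose label $\ell$ has $\langle v,\ell\rangle=1$.

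| Channel | Written | Read |
|---|---|---|
| $0\to1$ (two copies) | $q$ writes $\mathrm{cnt}(q)$ | own name |
| $0\to1$ | every state writes *zero* | own name |
| $0\to2$ | $q$ writes $q$ | $(q,o)$ reads $q$ |
| $1\to2$ | counters write *yes*; *zero* writes *no* | $(q,o)$ reads $o$ |
| $2\to0$ | $(q,o)$ writes $o(q)$ | own name |

The total mass is $\mu=1+O(\kappa)<2$. Informally, the main group spaces the rounds evenly, the pair groups choose the next color, and the channels choose a party of that color. We will add one more candidate at the end.

Fix any $\varepsilon$-neighbor and run seq-Phragmén on it for $k$ rounds, ending at time $\tau$. Each candidate has lost supporters of mass at most $2\varepsilon$. The *gap* of a round is the time since the previous round. Because of the main group, every gap is at most $1/(1-2\varepsilon)\le1.01$. Each round spends exactly one unit, so $k/\mu\le\tau\le2k$.

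A voter's *ideal balance* is the time since the last election of a candidate she approved before the deletions. It is at most her real balance. For a set $Y$ of voters, the *$Y$-score* of a candidate is the total ideal balance of its original supporters in $Y$. Let $Y_1$ be the main group, let $Y_2$ also include the pair groups, and let $Y_3$ also include the channels.

A round is *clean* if its gap is at least $0.99$ and its winner trails every unelected candidate by at most $\kappa/2$ in $Y_2$-score and by at most $\kappa^2/10$ in $Y_3$-score.

**Claim 15.** *All but $O(\kappa k)$ rounds are clean.*

*Proof.* Some unelected candidate of each color keeps at least half of its guard group. So each color is elected at least once every $W=2/\kappa^3$ units of time. Every voter in $Y_3$ approves a whole color, so her ideal balance is at most $W$.

Let $Y\in\{Y_1,Y_2,Y_3\}$. The remaining supporters of an unelected candidate hold at most 1, so its $Y$-score is at most $1+2\varepsilon W$. Define the *deficit* of a round as $1+2\varepsilon W$ minus the winner's $Y$-score. It is nonnegative, and it bounds how far the winner trails any other candidate.

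The winners' $Y$-scores sum to the income of $Y$ minus its final ideal balances. This is at least $\mathrm{mass}(Y)\tau-2W$. So the deficits sum to at most
$$2\varepsilon Wk+2k(\mu-\mathrm{mass}(Y))+2W,$$
which is $O(\kappa^lk)$ for $Y=Y_l$. The $Y_1$-score equals the gap. Thus a round that is not clean has deficit at least $0.01$, $\kappa/2$, or $\kappa^2/10$ for $l=1$, $2$, or $3$, respectively. The claim follows. ∎

**Claim 16.** *In any sequence of consecutive clean rounds, after $O(1)$ rounds the colors follow the cyclic order $0,1,2,3$.*

*Proof.* Consider a clean round preceded by two clean rounds, with colors $x$ and then $y$. The main group contributes equally to all candidates. The pair groups contribute at most $103\cdot5.05\kappa<521\kappa$ to the colors $x$ and $y$, and at least $100\cdot5.94\kappa$ to every other color. So the next color differs from both.

Suppose $x\ne y$, and compare the two remaining colors $z$. Their common pair group cancels. Their scores therefore differ by $\kappa$ times the difference of their values $p_{zy}+2p_{zx}$, up to an error of $0.09\kappa$. This determines the next color.

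| $xy$ | Values | Next pair |
|---|---|---|
| 01 | color 2: 4, color 3: 3 | 12 |
| 12 | color 3: 8, color 0: 6 | 23 |
| 10 | color 3: 6, color 2: 2 | 03 |
| 20 | color 3: 4, color 1: 2 | 03 |
| 03 | color 1: 7, color 2: 6 | 31 |
| 31 | color 2: 4, color 0: 2 | 12 |

The other six cases follow by adding 2 to all colors, which preserves $p$. Every pair thus reaches the cycle $01,12,23,30$ within three rounds. ∎

**Claim 17.** *The run is an execution of the automaton with $O(\kappa k)$ faults, where the value of a counter is the number of its unelected candidates. The first $k/2$ rounds contain at least $k/10$ steps.*

*Proof.* Consider four consecutive clean rounds with colors in cyclic order. We compare the $Y_3$-scores of the candidates that have the color $y$ of the fourth round.

The main group and the pair groups contribute equally to all of them. So does a channel whose target is not $y$. Indeed, if its source is $y$, all its voters approved the previous winner, and each candidate is approved by half of them. Otherwise each candidate is approved by all of the channel or by none of it.

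Now take a channel with target $y$. Suppose the last winner of its source color wrote $\ell$, in a round with gap $g$. The voters with $\langle v,\ell\rangle=1$ have ideal balance $g$ higher than the others. A candidate that reads $\ell'$ is approved by half of the channel. This half contains mass $\kappa^2/2$ of the richer voters if $\ell'=\ell$, and mass $\kappa^2/4$ otherwise. So a matching label is worth $g\kappa^2/4$, where $g\in[0.99,1.01]$.

No candidate has more than two matches, so a candidate with more matches leads by more than $\kappa^2/10$. The winner therefore has the most matches. After a state $q$, the winner belongs to $\mathrm{cnt}(q)$ if that party is available, and to *zero* otherwise. Next comes $(q,o)$ for the corresponding outcome $o$, then color 3, and then the state $o(q)$. This is one step of the automaton.

By Claims 15 and 16, all but $O(\kappa k)$ rounds belong to such steps. We regard each remaining round as a fault. ∎

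*Proof of Theorem 3.* Since $O(\kappa k)=O(T/\log^{a_0+3}T)$, Lemma 14 applies. We show that the value of the instance determines how long the run takes.

Suppose the value is 1. The party of *answer* is exhausted in the first $k/2$ rounds. By Claim 15, the remaining rounds take time at least $k/4$. The answer group cannot spend its income from this period, so
$$\mu\tau\ge k(1+\kappa^3/4).$$

Suppose the value is 0. Just before round $k$, choose an unelected candidate of each color and an unelected candidate of *answer*. Every voter originally approved one of these five. Their remaining supporters hold at most 5 in total, and their deleted supporters have mass at most $10\varepsilon$. Hence
$$\mu\tau\le k+5+10\varepsilon\tau=k(1+O(\kappa^6)).$$

Let $t^*=k(1+\kappa^3/8)/\mu$. Add a candidate $c^*$ and new voters of mass $1/t^*$, rounded to a whole number of voters, who approve only $c^*$. This does not affect when the other candidates reach a total of 1. In every $\varepsilon$-neighbor, $c^*$ reaches a total of 1 at time $(1\pm O(\kappa^6))t^*$. This is before $\tau$ if the value is 1, and after $\tau$ otherwise.

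So $c^*$ has margin $\varepsilon$, and it wins exactly when the value is 1. The election has polynomial size and is computable in NC. Finally, $\varepsilon\ge1/\log^a(nm)$ for $a=6(a_0+5)$. ∎

## 5 Conclusion and Future Work

The first phase of MES and seq-Phragmén have the same worst-case parallel complexity, but margins separate them unless $\mathrm{NC}=\mathrm P$. For MES, a parallel algorithm decides every candidate with inverse polylogarithmic margin. For seq-Phragmén with long ballots, such a candidate can still encode an arbitrary polynomial-time computation. Our algorithm does not test whether a candidate has a margin, and we have not optimized its exponents.

Several questions remain. We do not know whether Theorem 1 holds in polylogarithmic time for seq-PAV with long ballots. It does once the increments $1/j$ are rounded to powers of $1+\varepsilon$, since then $b=O(\log m/\varepsilon)$. We also leave open seq-Phragmén with constant margin, the reverse sequential rules, and Greedy Monroe.

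## Appendix: Proof of Lemma 12

Circuits that tolerate adversarial faults in each layer go back to Gál and Szegedy (1995). Spielman (1996) computes on polynomial encodings, and Anshu et al. (2026) give recent constructions. We need to allow whole layers to be wrong. For this we combine the low-degree test of Babai, Fortnow, and Lund (1991), small-bias directions (Ben-Sasson et al., 2003), the layered arithmetization of Goldwasser, Kalai, and Rothblum (2008), approximate agreement (Dolev et al., 1986), and the long-path argument of Erdős, Graham, and Szemerédi (1975). Notation in this appendix is local.

### A.1 Computing on Tables

Let the instance have $S$ gates in topological order, with $S$ large and the output last. The *level* of $z\in\{0,1\}^S$ is the largest $\ell$ such that $z$ satisfies the first $\ell$ gates. We use two functions that have circuits of polynomial size and logarithmic depth.

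- $\mathrm{Check}(z)$ returns the level and the last bit of $z$.
- $\mathrm{Extend}(z,\ell)$ keeps the first $\ell$ bits, evaluates gate $\ell+1$ if it exists, and sets the rest to 0.

If $\ell$ is at most the level of $z$, then $\mathrm{Extend}(z,\ell)$ depends only on $\ell$ and has level at least $\min(S,\ell+1)$.

Let $h=\lceil\log S\rceil$. Choose $s=O(\log S/\log\log S)$ such that $h^s$ bounds the widths of the layered circuits used below, and let $D=3s$. Let $q$ be a prime between $(200Dh)^2$ and twice that value. Let $\mathbb F=\mathbb F_q$, and fix $H\subseteq\mathbb F$ of size $h$. Then $q$ is polylogarithmic in $S$ and $q^D$ is polynomial.

We index the positions in a layer by $H^s$. The *code* of a layer is the polynomial in the first $s$ variables, of individual degrees below $h$, that takes the layer's values on $H^s$. We view it as a function on $\mathbb F^D$.

Our circuit consists of *tables*, each with one *entry* per point of $\mathbb F^D$. An entry is computed by a subcircuit of polylogarithmic size, and it is read by polylogarithmically many entries through trees of copy gates. Bit strings that encode no legal value are read as 0. An entry is *faulty* if a gate is violated in its subcircuit or on a path that delivers one of its inputs. One violated gate makes only polylogarithmically many entries faulty. Two tables are *$\beta$-close* if they differ on at most a $\beta$ fraction of the points.

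Join each $p\in\mathbb F^D$ to the points $p+t(1,y,\dots,y^{D-1})$ for $t,y\in\mathbb F$. The eigenvalue of this Cayley graph at a character $\xi\ne0$ is $\Pr_y[\sum_j\xi_jy^j=0]\le D/q\le q^{-1/2}$. The *sample* of $p$ is the multiset of endpoints of the walks of length 12 from $p$. For every $g:\mathbb F^D\to[0,1]$ we get
$$\mathbb E_p\big|\,\text{mean of }g\text{ on the sample of }p-\mathbb Eg\,\big|\le q^{-6}.\tag{1}$$

**Correction.** Suppose a table differs from a polynomial of total degree at most $2Dh$ on a fraction $\beta\le1/8$ of the points. Decode each of the $q$ lines through $p$ in the directions above, and take the majority of the resulting values at $p$.

The error density on a random such line has mean $\beta$ and variance at most $\beta D/q$. So at most a fraction $64\beta D/q$ of the lines have density at least $1/4$, and all other lines decode correctly. The new error is at most $128\beta D/q\le\beta/\sqrt q$. Ten rounds give error at most $q^{-5}/8$, and each resulting value depends on polylogarithmically many entries. To *read with correction* is to compute this value inside the reader's subcircuit.

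**Simulation.** We write our layered circuits over $\mathbb F$ with gates $c+c'uv$, where $c,c'$ are constants. These gates include NAND. If $V$ is the code of one layer, the code of the next layer is
$$A(z)+\sum_{x,y\in H^s}B(z,x,y)V(x)V(y),$$
where $A$ and $B$ have individual degrees below $h$ and describe the gates. The reduction computes their values and builds them into the subcircuits.

We use one table for the product, one for each summation over a single variable, and one for the addition. We also allow adding two tables and setting a variable to a constant. In each of these operations, an operand entry affects at most $q$ entries of the result, and degrees stay at most $2Dh$. Operands are read with correction. This gives the following.

**Claim 18.** *Suppose the inputs of a sequence of these operations are $1/8$-close to their intended polynomials, and at most a $q^{-4}$ fraction of each table is faulty. Then each resulting table is $2q^{-4}$-close to its intended polynomial.*

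**Testing.** An axis-parallel line is *bad* for a table $f$ if $f$ is not a polynomial of degree below $h$ on it. Let $\psi(f)$ be the average number of bad lines through a point.

**Claim 19.** *If $\psi(f)\le1/(10h)$, then $f$ is $\psi(f)$-close to a polynomial of individual degrees below $h$.*

*Proof.* We prove this in dimension $j\le D$ under the weaker assumption $\psi\le(1-h/q)^j/(8h)$. The case $j=0$ is trivial.

Slice along the last coordinate. The $h$ slices with the smallest $\psi$-values have values at most $\psi/(1-h/q)$. By induction, each of them is $1/(8h)$-close to a polynomial. Interpolate these polynomials. The result agrees with $f$ on each line in the last direction that is not bad and avoids the errors of the $h$ slices. So its distance from $f$ is $\beta\le\psi+1/8\le1/4$.

On a line that is not bad, the error density is either 0 or at least $1-h/q$. The Efron–Stein inequality, applied to the indicator of the errors, gives $\beta(1-\beta)\le\psi/4+\beta Dh/q$. Hence $\beta\le\psi$. ∎

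### A.2 One Stage

The circuit has $100S$ *stages*. Each stage has two output tables, called *lanes*. Stage $u$ reads the lanes of all stages $u-2^j\ge1$ with $j\ge0$, and also a built-in lane that holds the code of the zero assignment. A lane is *intact* if it is $q^{-2}$-close to the code of an assignment. A stage is *good* if it has at most $q^{D-4}$ faulty entries.

Let $\theta=1/(50h)$. An intact lane has $\psi\le D/q\le\theta$. By Claim 19, a lane with $\psi\le5\theta$ is $1/8$-close to a unique polynomial of individual degrees below $h$. This polynomial defines an assignment, and so a level for the lane. Namely, set its last $2s$ variables to 0, raise its values at the $S$ assignment positions to the power $q-1$, and zero the other positions. The operations above can carry out this conversion.

A stage does the following at each point $p$.

1. For each input lane, estimate $\psi$ on the sample of $p$.
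2. Convert each input lane and simulate Check on it. By setting variables to constants, make each bit of the result a constant table, and read it at $p$.
3. Let $v(p)$ be the largest level of a lane whose estimate is at most $2\theta$.
4. Repeat $h+2$ times: replace $v(p)$ by the mean of the middle half of the values on the sample of $p$.
5. Let $\ell_0(p)=\lfloor v(p)\rfloor$ and $\ell_1(p)=\lfloor v(p)+1/2\rfloor$. For $e\in\{0,1\}$, form the table whose entry at $p$ is the value at $p$ of the code of $\ell_e(p)$, written in binary in positions disjoint from the assignment. Add it to each converted lane and simulate Extend.
6. For entry $p$ of output lane $e$, take the first input lane with estimate at most $4\theta$ and level at least $\ell_e(p)$. Copy entry $p$ of its Extend table for $e$.
7. Output the last bit of the first lane with estimate at most $4\theta$ and level $S$. The gate that holds this bit belongs to $O$.

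If no lane qualifies, the result is 0. All numbers have polylogarithmic length. Step 4 is needed because different points may disagree about whether a damaged lane is usable.

**Claim 20.** *Let $\ell^-$ be the largest level of an intact input lane of a good stage. The stage has an intact output lane of level at least $\min(S,\ell^-+1)$. If $\ell^-=S$, all but a $q^{-2}$ fraction of its gates in $O$ hold the value of the instance.*

*Proof.* Call $p$ *typical* if all its estimates are accurate to within $\theta$ and it reads the correct result of Check for each lane with $\psi\le5\theta$. There are at most $5h$ lanes and at most $h+2$ bits per result. By (1) and Claim 18, all but a $q^{-3}/2$ fraction of the points are typical.

Let $\ell^+$ be the largest level of a lane with $\psi\le3\theta$. After step 3, all but a $q^{-3}$ fraction of the values lie in $[\ell^-,\ell^+]$. We show that if this holds for an interval $J$, then after one round of step 4 it holds for a subinterval of half the length.

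Let $F_p(x)$ be the fraction of values above $x$ in the sample of $p$, and let $F(x)$ be this fraction in the whole table. Let $\phi(y)=\min(1,\max(0,2y-\frac12))$. The new value at $p$ is $\int_0^S\phi(F_p(x))\,dx$. By (1) and Markov's inequality, all but a $2q^{-4}$ fraction of the points satisfy two conditions: at most a quarter of the sample lies outside $J$, and $\int_J|F_p-F|\le|J|/8$. For these points $\phi(F_p)=\phi(F)$ outside $J$. So the new value lies in $J$ and is within $|J|/4$ of $\int_0^S\phi(F(x))\,dx$. Including faulty entries, the exceptions are still at most a $q^{-3}$ fraction.

After step 4 the interval has length at most $1/4$. At least one of the two roundings, say $\ell_e$, is constant on it, with a value $\ell\in[\ell^-,\ell^+]$. By Claim 18, all lanes with $\psi\le5\theta$ and level at least $\ell$ have Extend tables that are $2q^{-4}$-close to the *same* code, which has level at least $\min(S,\ell+1)$. A typical point with $\ell_e(p)=\ell$ selects one of these lanes, because the lane that attains $\ell^+$ qualifies. A union bound shows that output lane $e$ is intact.

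If $\ell^-=S$, each typical point finds a lane of level $S$ in step 7, and its output is correct unless it is faulty. ∎

### A.3 Combining the Stages

Let $\omega=1/(5\log(200S))$. The circuit has $T=Sq^D\log^{O(1)}S$ gates, and $|O|=100Sq^D$. For a large enough constant $a_0$, we have $|O|\ge T/\log^{a_0}T$, and violating $T/\log^{a_0}T$ gates leaves all but $\omega S$ stages good.

Call a stage *sheltered* if, in every interval of stages that begins or ends with it, at most an $\omega$ fraction are not good. The stages that fail this test to the right can be covered greedily by disjoint offending intervals, which have total length at most $S$. The same holds to the left. So at least $98S$ stages are sheltered.

Let $u<v$ be sheltered. Let $r(x)$ be the number of stages in $[u,u+x)$ that cannot be reached from $u$ by a path of good stages. Then $r(1)=0$. A good stage $w$ is reachable whenever $w-2^j$ is, so
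$$r(x)\le2r(2^j)+\omega x\qquad\text{for }2^j<x\le2^{j+1}.$$
By induction, $r(2^j)\le j\omega2^j$, and hence $r(x)<x/2$. So more than half of $[u,v]$ is reachable from $u$. Symmetrically, more than half of $[u,v]$ can reach $v$. Thus a path of good stages joins $u$ to $v$.

By Claim 20, the $j$th sheltered stage has an intact output lane of level at least $\min(j,S)$. Every sheltered stage after the first $S$ therefore has $\ell^-=S$. There are at least $97S$ such stages, so at least 90% of $O$ is correct. All subcircuits and their constants can be generated in parallel in polylogarithmic time, which proves Lemma 12. ∎
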